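# The Feature Complexity of Group-Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group-robust Markov decision process of Xu et al. (2026), an adversary selects a source separately for each coordinate of a shared simplex-valued feature map. The robust value therefore depends on the features as well as on the sources. We determine how far better features can improve it. For $K\ge2$ finite sources of horizon $H$ sharing $d$ features, let $D^\star$ be the worst-case number of features needed to come within $\epsilon$ of the best robust value offered by any exact, stage-independent feature map. For $d,H\ge30$ and $\epsilon\le H/400$, we prove that, up to powers of $\log(dKH)$,
$$
\log D^\star\ \text{ has order }\ \min\Big\{d,\ \frac{H^3}{\epsilon^2},\ \sqrt{\frac{KH^3}{\epsilon}},\ KH\Big\}.
$$
The lower bound covers features designed with full knowledge of the sources. In the hard instances, one policy is optimal in all sources, yet under every smaller representation the robust optimal policy loses more than $\epsilon$ in each source. When $K$ and $d$ are sufficiently large, with $\log K$ small relative to $d$ and $\epsilon/H$ small, we also remove the logarithmic gap and show that Bernstein polynomial features are optimal up to a constant in the exponent.

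## 1 Introduction

A policy intended for several hospitals should perform well at each of them. Xu, Xia, Cai, Zhou and Si (2026) address this requirement with a group-robust Markov decision process (MDP). Their sources share a feature map, and the robust Bellman backup takes the worst source in each feature coordinate. The backup is then linear in the features, and the robust value is a lower bound on the return in every source. Under a coverage condition, their algorithm GR-PEVI approaches the robust optimal value at the rate $N_{\min}^{-1/2}$, up to logarithms, where $N_{\min}$ is the smallest source sample size.

The strength of this guarantee also depends on the robust optimal value itself. The same sources admit many feature maps, each with its own robust value. Indicator features give the largest value, but they need one coordinate per state–action pair. Xu et al. obtain their features by feature engineering and suggest representation learning as a way to improve them. One may hope that sources sharing $d$ features always have a moderately larger representation whose robust value is close to the largest one.

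We show that this fails already for two sources. We construct two sources with a common optimal policy such that, under every representation with at most $2^{\min\{d,H\}/24}$ features, the robust optimal policy loses a constant fraction of $H$ in both. This holds at the population level, so more data cannot repair it.

We then determine the required number of features for all $K\ge2$, $d,H\ge30$ and $\epsilon\le H/400$, up to logarithmic factors in the exponent. When $d$ is large, there are three regimes.

| Accuracy | Order of $\log D^\star$, up to logarithms |
|---|---|
| $\epsilon/H\ge K^{-1/3}$ | $H^3/\epsilon^2$ |
| $K^{-1}\le\epsilon/H\le K^{-1/3}$ | $\sqrt{KH^3/\epsilon}$ |
| $\epsilon/H\le K^{-1}$ | $KH$ |

Each regime is attained by a different construction. With $m_\epsilon=H^3\log K/\epsilon^2$, we further prove that $\log D^\star\asymp m_\epsilon\log(d/m_\epsilon)$ when $\epsilon/H$ and $m_\epsilon/d$ are below an absolute constant and $K$ exceeds a fixed power of $H^2\log d/\epsilon$. As a consequence of the lower bounds, GR-PEVI with its theoretical penalty needs exponentially many trajectories to certify a near-optimal worst-source return on the hard instances, whichever features are fixed in advance.

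### 1.1 Related Work

Robust dynamic programming with uncertainty that is independent across state–action pairs is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Goyal and Grand-Clément (2023) study sets that are rectangular across factors, and observe that $|\mathcal S||\mathcal A|$ factors recover the state–action model. Grand-Clément, Si and Wang (2024) show that a factor-rectangular set gives the same values as its own state–action extension when rewards do not depend on the next state. These are the closest structural results, and they do not ask how few factors suffice to enclose given models tightly. The statistical analyses of Blanchet et al. (2023), Liu and Xu (2024) and Xu et al. (2026) take the features as fixed. We know of no earlier lower bound on conservativeness that holds over all representations of the sources.

Our first upper bound uses Maurey's sampling method (Pisier, 1981), familiar from sparse strategies in games (Althöfer, 1994; Lipton, Markakis and Mehta, 2003). Its analysis controls selection bias by mutual information, as in Russo and Zou (2016). All three constructions are unbiased quantizers. Such quantizers have been studied under squared Euclidean distortion (Gandikota et al., 2021; Safaryan, Shulgin and Richtárik, 2022), whereas our distortion is the bias of a maximum.

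Our lower bounds concern matrix factorizations, as does the theory of extended formulations (Yannakakis, 1991; Chan et al., 2016). We read a factorization as a protocol that is correct in expectation, following Faenza et al. (2015). The nonnegative ranks of our hard matrices do not give our bounds, because these matrices have fewer than $KH$ columns. The difficulty comes from requiring convex weights and entries in $[0,1]$ together. Our dual certificates are truncated likelihood ratios, an idea taken from pseudo-calibration (Barak et al., 2019), on set systems of the kind used by Nisan and Wigderson (1994).

Section 2 defines the problem, and Section 3 gives the upper and lower bounds. Section 4 sharpens them for many sources, Section 5 treats GR-PEVI, and Section 6 discusses limitations. The Supplementary Material contains the proofs.

## 2 Model and Method

### 2.1 Sources and Their Representations

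Write $[n]=\{1,\dots,n\}$, let $\Delta^{n-1}$ be the probability simplex in $\mathbb R^n$, and put $z^\pm=\max\{\pm z,0\}$. The letters $c,C$ denote positive absolute constants, and $\Lambda=\log(dKH)$.

A *source family* consists of $K\ge2$ MDPs with transitions $P_h^k$ and rewards $r_h^k\in[0,1]$. They share a horizon $H$, an initial state $s_1$, and finite spaces $\mathcal S,\mathcal A$ of arbitrary size. A *representation* $R$ of dimension $D$ consists of a map $\psi:\mathcal S\times\mathcal A\to\Delta^{D-1}$, distributions $\mu_{h,j}^k$ on $\mathcal S$, and numbers $\theta_{h,j}^k\in[0,1]$ such that
$$
P_h^k(\cdot\mid s,a)=\sum_{j=1}^D\psi_j(s,a)\mu_{h,j}^k,\qquad r_h^k(s,a)=\sum_{j=1}^D\psi_j(s,a)\theta_{h,j}^k. \tag{1}
$$
This is the model of Xu et al. (2026). With $\nu_{h,j}^k(V)=\theta_{h,j}^k+\langle\mu_{h,j}^k,V\rangle$, their robust Bellman operator is
$$
(\mathbb B_h^RV)(s,a)=\sum_j\psi_j(s,a)\min_k\nu_{h,j}^k(V).
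$$
Backward recursion with this operator gives the robust value $V_h^{R,\pi}$ of a Markov policy $\pi$ and the optimal value $V_h^{R,\star}$. A policy is *$R$-optimal* if it attains $V_1^{R,\star}(s_1)$.

### 2.2 Benchmark and Objective

The operator
$$
(\overline{\mathbb B}_hV)(s,a)=\min_k\big\{r_h^k(s,a)+\langle P_h^k(\cdot\mid s,a),V\rangle\big\}
$$
depends only on the sources. Let $\overline V^\pi$ and $\overline V^\star$ be its value functions, and let $V^{k,\pi}$ be the value in source $k$. An average of minima is at most the minimum of the averages, so $\mathbb B^R_h\le\overline{\mathbb B}_h$ and
$$
V^{R,\pi}\le\overline V^\pi\le\min_kV^{k,\pi}. \tag{2}
$$
Indicator features give equality in the first inequality. Hence
$$
\operatorname{Gap}(R)=\overline V_1^\star(s_1)-V_1^{R,\star}(s_1)
$$
is exactly the amount by which a change of features can raise the robust optimal value.

**Definition 1 (Feature complexity).** $D^\star=D^\star(d,H,K,\epsilon)$ is the least $D$ with the following property. Every family of $K$ sources of horizon $H$ that has a representation of dimension at most $d$ also has one of dimension at most $D$ with gap at most $\epsilon$.

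Our lower bounds establish a stronger failure, which concerns the selected policy.

**Definition 2 (Misleading family).** A family is *$(D,\epsilon)$-misleading* if both of the following hold.

1. One policy $\pi^\circ$ is optimal in every source, and $v^\circ:=\min_kV_1^{k,\pi^\circ}(s_1)$ satisfies $v^\circ=\overline V_1^\star(s_1)>\epsilon$.
2. For every representation $R$ of dimension at most $D$, every $R$-optimal policy has return below $v^\circ-\epsilon$ in every source.

By (2), a $(D,\epsilon)$-misleading family with a representation of dimension at most $d$ proves that $D^\star>D$.

### 2.3 Constructing Features from Codes

Start from a representation $(\phi,\mu,\theta)$ of dimension $d$. A *code* of size $D$ assigns to each $x\in\Delta^{d-1}$ a random message $J\in[D]$. It also specifies decoded points $\mathbf v_h^k(j)\in\Delta^{d-1}$ such that $\mathbb E[\mathbf v_h^k(J)\mid x]=x$ for all $h,k$. Define the loss vectors
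$$
y_h^k=\big(1-\nu_{h,i}^k(\overline V_{h+1}^\star)/H\big)_{i\in[d]}\in[0,1]^d.
$$

**Proposition 1 (Codes give representations).** Put $\psi_j(s,a)=\mathbb P(J=j\mid x=\phi(s,a))$. Let the $j$th component of source $k$ at stage $h$ be the mixture of the $(\mu_{h,i}^k,\theta_{h,i}^k)$ with weights $\mathbf v_h^k(j)$. This defines a representation $R$ of dimension $D$, and
$$
\operatorname{Gap}(R)\le H\sum_{h=1}^H\sup_x\Big\{\mathbb E\big[\max_k\langle y_h^k,\mathbf v_h^k(J)\rangle\,\big|\,x\big]-\max_k\langle y_h^k,x\rangle\Big\}. \tag{3}
$$

For example, let the message be the empirical distribution of $m$ independent draws from $x$, decoded as itself. The resulting $\binom{d+m-1}{m}$ features are the Bernstein polynomials of degree $m$ in $\phi$.

## 3 Theory

### 3.1 Upper Bounds

**Theorem 2 (Sufficient numbers of features).** Suppose that the sources have a representation of dimension $d\ge2$.

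(a) The Bernstein features of degree $m$ satisfy, for every Markov policy $\pi$,
$$
\overline V_1^\pi(s_1)-V_1^{R,\pi}(s_1)\le\sqrt{\frac{H^3\log K}{2m}}.
$$

(b) Some representation with $\log D\le C\Lambda\min\{d,KH\}$ has gap zero.

(c) If $H/K\le\epsilon\le H$, some representation with $\log D\le C\Lambda^2\sqrt{KH^3/\epsilon}$ has gap at most $\epsilon$.

The features in (a) depend only on $\phi$. Those in (b) and (c) also depend on the sources.

The code in (c) reweights a sample of size $m$ to suppress fluctuations of the maximum. It restores exact unbiasedness by sending a correction for a random fraction $\eta$ of the stage–source pairs. Up to logarithms, the gap is $H^2/(\eta m)$ and the message length is $m+\eta KH$. Balancing these quantities gives the middle regime.

### 3.2 Reduction to Bounded Factorizations

Let $X\subset\Delta^{d_0-1}$ be finite. For $t\in[T]$ and $2\le k\le K$, take $A_{tk}\in[0,1]^{d_0}$ and put $M_{tk}(x)=\langle A_{tk},x\rangle$. Suppose that $M_{tk}\le p_0$ on $X$ for all $t,k$.

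A *$D$-factorization* assigns to each $x\in X$ a random message $J$ from a fixed set of at most $D$ elements. It also specifies $[0,1]$-valued functions $W_{tk}$ such that $\mathbb E[W_{tk}(J)\mid x]=M_{tk}(x)$. With $x$ uniform on $X$, its *excess* is
$$
\mathcal E=\sum_{t=1}^T\mathbb E\max_k\big(W_{tk}(J)-p_0\big)^+.
$$

**Lemma 3 (Reduction).** Let $H\ge30$, $2\le T\le H/5$, $p_0\le1/T$ and $0<\epsilon\le H/400$. Suppose that every $D$-factorization has $\mathcal E\ge100\epsilon/H$. Then there is a $(D,\epsilon)$-misleading family of $K$ sources with two actions and a representation of dimension $d_0+6$.

The conclusion concerns every representation satisfying (1), including those that do not arise from a code. In the construction, the inferior action has deterministic transitions and rewards in $\{0,1\}$, so no representation can undervalue it. The excess forces every small representation to undervalue the superior action.

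### 3.3 Lower Bounds and Feature Complexity

Define
$$
\Psi=\min\Big\{d,\ \frac{H^3}{\epsilon^2},\ \sqrt{\frac{KH^3}{\epsilon}},\ KH\Big\}.
$$

**Theorem 4 (Necessary numbers of features).** Let $d,H\ge30$, $K\ge2$ and $0<\epsilon\le H/400$. For each of the following values of $D$, there is a $(D,\epsilon)$-misleading family of $K$ sources with two actions and a representation of dimension at most $d$:

(a) $D=2^{\min\{d,H\}/24}$;

(b) $D=\exp(c\Psi/\Lambda^6)$.

**Corollary 5 (Feature complexity).** Under the conditions of Theorem 4,
$$
c\Lambda^{-6}\Psi\le\log D^\star\le C\Lambda^2\Psi.
$$

**Remark 1.** The lower bound on the gap also holds for other rectangular uncertainty sets. Fix $D$ simplex-valued features, and let each component $(\mu_{h,j},\theta_{h,j})$ range independently over any set of distributions and rewards in $[0,1]$, such as a divergence ball. If the resulting uncertainty set contains the sources, the components witnessing this containment form a representation $R$. The uncertainty set then contains the worst-case models of $R$, so its robust optimal value is at most $V_1^{R,\star}(s_1)$.

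## 4 Many-Source Extension

With many sources, the logarithmic factors can be identified as well. Recall that $m_\epsilon=H^3\log K/\epsilon^2$.

**Theorem 6 (Optimality of Bernstein features).** There are absolute constants $c,C>0$ such that, if
$$
H\ge30,\qquad 0<\epsilon\le cH,\qquad m_\epsilon\le cd,\qquad K\ge(H^2\log d/\epsilon)^C,
$$
then
$$
\log D^\star\asymp m_\epsilon\log(d/m_\epsilon),
$$
with absolute implied constants. Bernstein features attain the upper bound, and a misleading family with two actions attains the lower bound.

In this range, complete knowledge of the sources improves the exponent by at most a constant factor over a construction that uses only $\phi$. For example, take $K=d$ and fix $H$ and $\epsilon\le cH$. For large $d$, the feature complexity is $d^{\Theta(H^3\epsilon^{-2}\log d)}$, which is superpolynomial even at a constant horizon. Some condition on $K$ is necessary, by Theorem 2(b) and (c).

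## 5 Application to GR-PEVI

GR-PEVI computes ridge estimates $\widehat\nu_h^k$ from targets in $[0,H]$, with Gram matrices $\Sigma_h^k=I+\sum\psi\psi^\top$. Its estimate $\widehat Q_h(s,a)$ is
$$
\sum_j\psi_j(s,a)\Big\{\min_k\widehat\nu_{h,j}^k-\beta\max_k\|e_j\|_{(\Sigma_h^k)^{-1}}\Big\}, \tag{4}
$$
clipped to $[0,H-h+1]$. It returns a deterministic greedy policy and the values $\widehat V_h=\max_a\widehat Q_h$.

For a representation of dimension $D$, Xu et al. (2026) prescribe $\beta=c_\beta DH\sqrt{\log(2DKHN_{\max}/\xi)}$. Here $c_\beta\ge1$ is an absolute constant and $N_{\max}$ is the largest source sample size. Under their sampling model, they prove in their Supplementary Section S1.4 that, with probability at least $1-\xi$,
$$
\widehat Q_h\le\mathbb B_h^R\widehat V_{h+1}\quad\text{for all }h. \tag{5}
$$
On this event, $\widehat V_1(s_1)$ is a certified lower bound on the return in every source.

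**Corollary 7 (Limits of feature design).** Take a $(D_0,\epsilon)$-misleading family constructed for Theorem 4 or 6. Run GR-PEVI as above with any representation of dimension $D$ that is fixed before the data are drawn.

(a) If $D\le D_0$, then whenever the output has robust suboptimality below $\epsilon$, it is at least $2\epsilon$ from optimal in every source.

(b) If $N_{\min}\le D_0^2$, then $\widehat V_1(s_1)<v^\circ-\epsilon$ with probability at least $1-\xi$, whatever the value of $D$.

Thus certifying the value $v^\circ-\epsilon$ in this way takes more than $\exp(c\Psi/\Lambda^6)$ trajectories per source. By comparison, Hoeffding's inequality certifies it from $O(H^2\epsilon^{-2}\log(K/\xi))$ trajectories of $\pi^\circ$ in each source.

## 6 Discussion

The guarantees of Xu et al. (2026) are stated relative to the robust value of a given representation, and our results are consistent with them. We have determined how much that reference value can be improved. Feature-wise robustness keeps the Bellman backup linear, but removing the resulting conservativeness can require exponentially many features, even when the sources agree on the best policy.

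The bounds are worst-case statements about exact representations, and Theorem 4 uses the requirement that one feature map serve all stages. They do not show that the features in any particular application are conservative. Outside the range of Theorem 6, the logarithmic factors in $\log D^\star$ remain open. Remark 1 shows that changing the set attached to each coordinate cannot close the gap. It leaves open the use of sets that couple the coordinates, a direction proposed by Xu et al.

## References

- Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199.
- Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.
- Blanchet, J., Lu, M., Zhang, T. and Zhong, H. (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.
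- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Chan, S. O., Lee, J., Raghavendra, P. and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63.
- Faenza, Y., Fiorini, S., Grappe, R. and Tiwary, H. R. (2015). Extended formulations, nonnegative factorizations, and randomized communication protocols. *Math. Program.* 153.
- Gandikota, V., Kane, D., Maity, R. K. and Mazumdar, A. (2021). vqSGD: Vector quantized stochastic gradient descent. *AISTATS.*
- Goyal, V. and Grand-Clément, J. (2023). Robust Markov decision processes: Beyond rectangularity. *Math. Oper. Res.* 48.
- Grand-Clément, J., Si, N. and Wang, S. (2024). Dynamic programming–compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.
- Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
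- Lipton, R., Markakis, E. and Mehta, A. (2003). Playing large games using simple strategies. *ACM EC.*
- Liu, Z. and Xu, P. (2024). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.* 49.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS.*
- Safaryan, M., Shulgin, E. and Richtárik, P. (2022). Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Inf. Inference* 11.
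- Xu, M., Xia, Z., Cai, T., Zhou, D. and Si, N. (2026). Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.

# Supplementary Material

## S1 Proofs

We use two standard concentration bounds (Boucheron, Lugosi and Massart, 2013, Chapter 2).

- **Bernstein's inequality.** Let $S$ be a sum of independent centered variables bounded by $b_0$ in absolute value, with total variance $v$. Then $\mathbb P(|S|>z)\le2\exp\{-z^2/(2v+2b_0z/3)\}$. In particular, $|S|\le\sqrt{2vt}+b_0t$ with probability at least $1-2e^{-t}$.
- **Lower-tail inequality.** For independent $Y_i\ge0$, we have $\mathbb P(\sum_i(Y_i-\mathbb EY_i)\le-z)\le\exp\{-z^2/(2\sum_i\mathbb EY_i^2)\}$.

### S1.1 Proof of Proposition 1

Unbiasedness of the code gives (1). For $x=\phi(s,a)$,
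$$
(\mathbb B_h^R\overline V_{h+1}^\star)(s,a)=H-H\,\mathbb E\big[\max_k\langle y_h^k,\mathbf v_h^k(J)\rangle\,\big|\,x\big],\qquad
(\overline{\mathbb B}_h\overline V_{h+1}^\star)(s,a)=H-H\max_k\langle y_h^k,x\rangle.
$$
The operator $\mathbb B_h^R$ is monotone and commutes with the addition of constants. Backward induction therefore bounds the gap by the sum over $h$ of the largest difference between these two backups. This is (3). ∎

### S1.2 Proof of Theorem 2

**Part (a).** Fix $\pi$. Let $\kappa_h(j)$ be a source minimizing the coefficient of $V_{h+1}^{R,\pi}$ in coordinate $j$ of the new representation.

Consider the following process, in which actions are drawn from $\pi$. At $(s,a)$ and stage $h$, draw $I_1,\dots,I_m$ independently from $\phi(s,a)$. Let $J$ be their empirical distribution and put $\kappa=\kappa_h(J)$. Collect the reward $\theta_{h,I_1}^\kappa$ and move according to $\mu_{h,I_1}^\kappa$. Given $J$, the index $I_1$ has law $J$. Hence the expected return of this process is $V_1^{R,\pi}(s_1)$.

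In a second process, draw $\kappa$ and $I_1$ independently, with the same marginals given $(h,s,a)$. Each backup of this process is an average of source backups. Its expected return is therefore at least $\overline V_1^\pi(s_1)$.

The one-step Kullback–Leibler divergence of the first process from the second is the mutual information $\mathrm I(\kappa;I_1)$. By symmetry and independence of the draws,
$$
m\,\mathrm I(\kappa;I_1)=\sum_{l=1}^m\mathrm I(\kappa;I_l)\le\mathrm I(\kappa;I_1,\dots,I_m)\le\log K.
$$
By the chain rule, the divergence between the laws of the whole sequence of states, actions and pairs $(\kappa,I_1)$ is at most $H\log K/m$. In both processes the return is the same $[0,H]$-valued function of this sequence. Pinsker's inequality bounds the difference of its means by $H\sqrt{H\log K/(2m)}$.

**Part (b).** For $(k_1,\dots,k_H)\in[K]^H$, define the cell
$$
\{x\in\Delta^{d-1}:\langle y_h^k-y_h^{k_h},x\rangle\le0\text{ for all }h,k\}.
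$$
The cells cover the simplex, and each function $x\mapsto\max_k\langle y_h^k,x\rangle$ is linear on each cell. Encode $x$ by a random vertex, with mean $x$, of a cell containing it. Decode the vertex as itself. The right side of (3) is then zero.

A vertex is determined by $d-1$ of the $d+(K-1)H$ inequalities of its cell. Hence
$$
D\le K^H\binom{d+(K-1)H}{d-1}\le K^H(d+KH)^{KH}.
$$
All the inequalities come from one list of at most $d+K^2H$ hyperplanes, so also $D\le(d+K^2H)^d$. These two bounds prove (b).

**Part (c).** We first treat a single loss vector.

**Lemma S1.** Let $0<\eta\le1/2$, $t>0$ and $\tau\ge17t/(\eta m)$, and suppose that $3e^{-t}\le\eta\tau$. For each $y\in[0,1]^d$ and $w\ge0$, there is a map $\mathbf v:\Delta^{d-1}\to\Delta^{d-1}$ with the following property. If $\langle y,x\rangle\le w$ and $\widehat x$ is the empirical distribution of $m$ draws from $x$, then

1. $\langle y,\mathbf v(\widehat x)\rangle\le w+\tau$ with probability at least $1-3e^{-t}$;
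2. $x'=\{x-(1-\eta)\mathbb E\mathbf v(\widehat x)\}/\eta$ lies in $\Delta^{d-1}$ and satisfies $\langle y,x'\rangle\le w+\tau$.

*Proof.* Let $\bar y,\sigma^2$ be the mean and variance of $y$ under $x$, and let $\widehat y,\widehat\sigma^2$ be those under $\widehat x$. Put
$$
\mathbf v_i=\widehat x_i\{1+\lambda(y_i-\widehat y)\},\qquad|\lambda|\le\eta.
$$
This is a probability vector with $\langle y,\mathbf v\rangle=\widehat y+\lambda\widehat\sigma^2$. Choose $\lambda$ so that this number is the point of $[\widehat y-\eta\widehat\sigma^2,\widehat y+\eta\widehat\sigma^2]$ nearest to $w+\tau$. Since $(1-\eta)\mathbf v\le\widehat x$ coordinatewise, $x'\in\Delta^{d-1}$.

With probability at least $1-2e^{-t}$, we have $|\widehat y-\bar y|\le\sigma\sqrt{2t/m}+t/m$. Work on this event, and distinguish two cases.

If $\sigma^2\le128t/(\eta^2m)$, the deviation is at most $\tau$. Then $\widehat y\le w+\tau$, so $\widehat y\le\langle y,\mathbf v\rangle\le w+\tau$.

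If $\sigma^2>128t/(\eta^2m)$, the deviation is at most $\eta\sigma^2/4$. By the lower-tail inequality, $\sum_i\widehat x_i(y_i-\bar y)^2\ge\sigma^2/2$ except with probability $e^{-m\sigma^2/8}\le e^{-t}$. Outside this further event, $\widehat\sigma^2\ge\sigma^2/4$, so the interval contains $\bar y$. Hence $\bar y\le\langle y,\mathbf v\rangle\le w+\tau$.

This proves the first claim. The case is determined by $x$, and $\mathbb E\widehat y=\bar y$. In both cases, therefore, $\mathbb E\langle y,\mathbf v\rangle\ge\bar y-3e^{-t}$. It follows that $\langle y,x'\rangle\le\bar y+3e^{-t}/\eta\le w+\tau$. ∎

Now set
$$
\tau=\frac{\epsilon}{3H^2},\quad L=\big\lceil2\sqrt{K\epsilon/H}\big\rceil,\quad\eta=\frac1L,\quad t=\log\frac{9K}{\tau},\quad m=\Big\lceil\frac{17tL}{\tau}\Big\rceil.
$$
Since $H/K\le\epsilon\le H$, we have $2\le L\le3\sqrt{K\epsilon/H}\le3K$ and $t\le C\Lambda$. Also $3e^{-t}=\tau/(3K)\le\eta\tau$, so Lemma S1 applies.

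Split the $KH$ pairs $(h,k)$ into $L$ groups of size at most $\lceil KH/L\rceil$. Given $x$, let $w_h$ be $\max_k\langle y_h^k,x\rangle$ rounded up to a multiple of $\tau$. Apply Lemma S1 to $(y_h^k,w_h)$ to obtain a map $\mathbf v_{hk}$ and a point $x'_{hk}$. The message consists of

- the levels $w_1,\dots,w_H$ and the empirical distribution $\widehat x$;
- a uniformly random group, independent of $\widehat x$;
- for each $(h,k)$ in that group, a random vertex of $\{\mathbf v\in\Delta^{d-1}:\langle y_h^k,\mathbf v\rangle\le w_h+\tau\}$ with mean $x'_{hk}$.

Pairs in the selected group are decoded as their vertices. The other pairs are decoded as $\mathbf v_{hk}(\widehat x)$. Each decoded point has mean $\eta x'_{hk}+(1-\eta)\mathbb E\mathbf v_{hk}(\widehat x)=x$.

By a union bound over $k$, the expected largest decoded loss at stage $h$ is at most
$$
w_h+\tau+3Ke^{-t}\le\max_k\langle y_h^k,x\rangle+3\tau.
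$$
Thus (3) gives a gap of at most $3H^2\tau=\epsilon$.

A simplex cut by one halfspace has at most $d^2$ vertices. Consequently,
$$
D\le(2+1/\tau)^H\,d^m\,L\,d^{2\lceil KH/L\rceil}.
$$
Both $H$ and $KH/L$ are at most $\sqrt{KH^3/\epsilon}$, and $m\le C\Lambda\sqrt{KH^3/\epsilon}$. Taking logarithms proves (c). ∎

### S1.3 Proof of Lemma 3

**Construction.** Put $H_0=H-2T-1\ge H/2$ and $v_0=H_0(1-p_0)^T\ge H/8$. Define
$$
\ell=\lceil v_0-2\epsilon\rceil\in[H],\qquad r_\circ=\ell-(v_0-2\epsilon)\in[0,1).
$$
The states are the points of $X$, the initial state $s_1$, and four states called good, toll, safe and dead. The actions are go and stop. The dynamics are as follows, for $t\in[T]$.

| State, action | Stage | Reward | Next state |
|---|---|---|---|
| $s_1$, go | $1$ | $r_\circ$ | uniform on $X$ |
| $x$, go | $2t$ | $0$ | source $1$: toll; source $k\ge2$: dead with probability $M_{tk}(x)$, otherwise good |
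| $x$, stop | $2t$ | $0$ | good and toll with probability $1/8$ each, otherwise dead |
| good, go | $2t+1$ | $0$ | uniform on $X$ |
| toll, go | $2t+1$ | $0$ | dead with probability $p_0$, otherwise uniform on $X$ |
| $x$ or good, go | $h>2T+1$ | $1$ | good |
| $s_1$, stop; safe, either action | any $h$ | $\mathbf 1\{h\le\ell\}$ | safe |

In every other case, the reward is zero and the next state is dead.

Give $(x,\text{go})$ the feature vector $x$ in the first $d_0$ coordinates. At stage $2t$, component $i$ of source $k\ge2$ leads to dead with probability $(A_{tk})_i$ and otherwise to good. In all other cases, these $d_0$ components coincide. Use one further coordinate for each of six classes:

- each of $(s_1,\text{go})$, (good, go) and (toll, go);
- the pairs $(x,\text{stop})$;
- the pairs in the last row of the table;
- all remaining pairs.

This is a representation of dimension $d_0+6$.

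**Values in the sources.** From $x$ at stage $2t$, playing go twice returns to $X$ with probability at least $1-p_0\ge1/2$. The probability is exactly $1-p_0$ in source 1. After stop, it is at most $1/4$.

Always playing go therefore earns at least $r_\circ+v_0=\ell+2\epsilon$ in every source, with equality in source 1 and under $\overline{\mathbb B}$. Stopping at $s_1$ earns $\ell$. Hence always playing go is optimal in every source, and $v^\circ=\overline V_1^\star(s_1)=\ell+2\epsilon$.

**Values under a representation.** Let $R$ have dimension at most $D$. By (1), if $\psi_j(s,a)>0$, then $\mu_{h,j}^k$ is supported within the support of $P_h^k(\cdot\mid s,a)$. If moreover $r_h^k(s,a)\in\{0,1\}$, then $\theta_{h,j}^k=r_h^k(s,a)$. In particular, stopping at $s_1$ has robust value exactly $\ell$, and dead has value zero.

Let $U_t$ be the average of $V_{2t}^{R,\star}$ over $X$, so that $U_{T+1}\le H_0$. Since $\mathbb B^R\le\overline{\mathbb B}$,
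$$
V_{2t+1}^{R,\star}(\text{good})\le U_{t+1},\qquad V_{2t+1}^{R,\star}(\text{toll})\le(1-p_0)U_{t+1}.
$$
The message $J\sim\psi(x,\text{go})$ and the numbers $W_{tk}(j)=\mu_{2t,j}^k(\text{dead})$ form a $D$-factorization. Put
$$
e_t(x)=\mathbb E\big[\max_k(W_{tk}(J)-p_0)^+\,\big|\,x\big]\le1-p_0.
$$
Consider a coordinate $j$ with $\psi_j(x,\text{go})>0$ at stage $2t$. Its rewards are zero, its source-1 component is the point mass at toll, and its other components are supported on good and dead. Its smallest coefficient is thus at most $U_{t+1}(1-\max\{p_0,\max_kW_{tk}(j)\})$. Taking both actions into account,
$$
V_{2t}^{R,\star}(x)\le U_{t+1}\max\{1/4,\ 1-p_0-e_t(x)\}\le U_{t+1}\{1-p_0-e_t(x)/2\}.
$$
Average over $x$, use $1-p_0-z\le(1-p_0)e^{-z}$ for $z\ge0$, and iterate. This gives
$$
U_1\le v_0e^{-\mathcal E/2}\le v_0e^{-50\epsilon/H}\le v_0(1-25\epsilon/H)\le v_0-3\epsilon.
$$
The robust value of go at $s_1$ is therefore at most
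$$
r_\circ+U_1\le\ell-\epsilon. \tag{S1}
$$
Every $R$-optimal policy stops at $s_1$ and earns $\ell=v^\circ-2\epsilon$ in every source. ∎

### S1.4 Random Instances

Theorems 4(b) and 6 share the following construction. Put $d_0=d-6$ and $T=\lfloor H/5\rfloor\ge H/6$, and take integers $m\le n\le d_0$.

A random $n$-subset of $[d_0]$ meets a fixed one in at least $m$ points with probability at most $\binom nm(n/d_0)^m\le(en^2/(md_0))^m$. A maximal family of $n$-subsets with pairwise intersections smaller than $m$ therefore has size at least
$$
\big(md_0/(en^2)\big)^m. \tag{S2}
$$
Let $X$ be such a family or a subfamily of it. We identify each set with the uniform distribution on it.

Take $p\le1/H$ and $b\ge1$ with $np(1-p)\ge b^2$. Let $A\in\{0,1\}^{d_0}$ have independent Bernoulli($p$) entries, and define
$$
M(x)=\langle A,x\rangle,\qquad\sigma^2=\frac{p(1-p)}n,\qquad Z(x)=\frac{M(x)-p}{\sigma},\qquad p_0=p+b\sigma.
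$$
Then $p_0\le2p\le1/T$, and Bernstein's inequality gives
$$
\mathbb P(|Z(x)|>b)\le2e^{-b^2/3}. \tag{S3}
$$

Let $G:X\to[-B,B]$ be a test function determined by $A$, and let $u\ge1$ be an integer. For a distribution $\zeta$ on $X$, write $\zeta G=\sum_x\zeta(x)G(x)$ and
$$
\delta(\zeta)=\mathbb E\Big(\frac1u\sum_{l=1}^uG(x_l)\Big)^-.
$$
Here the expectation is over $A$ and independent draws $x_l\sim\zeta$, so $\delta$ is a deterministic function. Let $(A_\iota,M_\iota,Z_\iota,G_\iota)$, $\iota\in[N]$, be independent copies of $(A,M,Z,G)$.

**Lemma S2.** With probability at least $0.9$, simultaneously for all $\zeta$,
$$
\frac1N\sum_\iota(\zeta G_\iota)^-\le2\delta(\zeta)+\frac{B(u\log|X|+3)}N.
$$

*Proof.* Fix $(x_1,\dots,x_u)\in X^u$, and put $Y_\iota=B^{-1}(u^{-1}\sum_lG_\iota(x_l))^-\in[0,1]$. Then $\mathbb Ee^{Y_\iota}\le e^{2\mathbb EY_\iota}$. By Markov's inequality,
$$
\sum_\iota Y_\iota\le2N\mathbb EY_1+u\log|X|+3
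$$
except with probability $e^{-3}|X|^{-u}$. Take a union bound over all tuples. Then average the inequality over $\zeta^{\otimes u}$, and apply Jensen's inequality to the convex function $z\mapsto z^-$. ∎

In each application, we define *regular* points so that each $x\in X$ is regular with probability at least $0.9$. By Markov's inequality, the set $X_0$ of regular points has size at least $|X|/2$ with probability at least $0.8$. Fix a realization for which this bound and Lemma S2 both hold.

Consider any $D$-factorization of the $M_\iota$ on $X_0$, with $x$ uniform on $X_0$. Let $\zeta_J$ be the conditional law of $x$ given $J$, and put $q_\iota=\zeta_JG_\iota$. Conditioning $G_\iota(x)(W_\iota(J)-p_0)$ on $x$ and on $J$ in turn gives
$$
\mathbb E\big[G_\iota(x)(M_\iota(x)-p_0)\big]=\mathbb E\big[q_\iota(W_\iota(J)-p_0)\big]. \tag{S4}
$$
Since $\mathbb P(J=j)\max_x\zeta_j(x)\le1/|X_0|$, and by Lemma S2,
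$$
\mathbb E\|\zeta_J\|_2^2\le\frac{2D}{|X|},\qquad
\omega:=\frac1N\sum_\iota\mathbb Eq_\iota^-\le2\mathbb E\delta(\zeta_J)+\frac{B(u\log|X|+3)}N. \tag{S5}
$$

### S1.5 Proofs of Theorem 4 and Corollary 5

**Theorem 4(a).** Take $T=\min\{\lfloor H/5\rfloor,d-7\}\ge\min\{d,H\}/6$, $d_0=T+1$ and $p_0=1/T$. Let
$$
X=\big\{(z/T,\ 1-\|z\|_1/T):z\in\{0,1\}^T\big\},
$$
and let $M_{tk}(x)=z_t/T$ for all $k\ge2$.

In a $D$-factorization, put $S_j=\{t:W_{t2}(j)>0\}$. Message $j$ can be sent only when $z_t=1$ for every $t\in S_j$. Hence $\mathbb P(J=j)\le2^{-|S_j|}$. It follows that $\mathbb E|S_J|$ is at most the entropy of $J$ in bits, which is at most $\log_2D$. For $D\le2^{T/4}$,
$$
\mathcal E\ge\sum_t\mathbb EW_{t2}(J)-p_0\mathbb E|S_J|\ge\frac12-\frac{\log_2D}T\ge\frac14\ge\frac{100\epsilon}H.
$$
Lemma 3 completes the proof of (a).

**Theorem 4(b).** Let $b=\lceil C_0\sqrt\Lambda\rceil$, where $C_0$ is a sufficiently large absolute constant. If $\Psi<b^{12}H$, then $\min\{d,H\}\ge\Psi/b^{12}$, and (a) suffices. Otherwise, set
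$$
m=\lfloor\Psi/b^{11}\rfloor\ge bH,\quad u=b^5,\quad n=um,\quad\sigma_0=\frac{b^2\epsilon}{H^2},\quad p=\max\Big\{n\sigma_0^2,\frac{2b^2}n\Big\}.
$$
The bounds $\Psi\le H^3/\epsilon^2$ and $m\ge H$ give $p\le1/H$. Also $np(1-p)\ge b^2$ and $\sigma\ge\sigma_0/\sqrt2$. Since $\Psi\le d$, we have $d_0\ge b^{11}m/2\ge2eu^2m$. By (S2), we may take $|X|=2^m$.

Let $D=2^{m/2}$. Use one independent copy of $A$ for each pair $(t,k)$, so that $N=T(K-1)\ge KH/12\ge b^{12}$. The test function is
$$
G=(1+2bZ)\mathbf 1\{|Z|\le b\},\qquad B=3b^2.
$$

*Regular points.* Call $x$ regular if $|Z_\iota(x)|\le b$ for all $\iota$ and
$$
\frac1N\sum_\iota(1+2bZ_\iota(x))(Z_\iota(x)-b)\ge\frac b2.
$$
Each summand has mean $b$. Since $\mathbb EZ^4\le4$, its variance is at most $40b^4$. By (S3) and Chebyshev's inequality, regularity fails with probability at most $2Ne^{-b^2/3}+160b^2/N\le0.1$. At regular points,
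$$
M_\iota(x)\le p_0\ \text{ for all }\iota,\qquad\frac1N\sum_\iota G_\iota(x)(M_\iota(x)-p_0)\ge\frac{b\sigma}2. \tag{S6}
$$

*The negative part.* For distinct $x_1,\dots,x_u\in X$, let $c_i$ be the fraction of these sets that contain $i$. Then $\sum_ic_i^2\le n/u+m=2n/u$, and
$$
\overline Z:=\frac1u\sum_lZ(x_l)=\sum_i\frac{c_i(A_i-p)}{\sqrt{np(1-p)}}.
$$
The lower-tail inequality gives $\mathbb P(\overline Z\le-1/(2b))\le e^{-u/(32b^2)}\le e^{-b^2/3}$.

The average of the $G(x_l)$ can be negative only on this event or when some $|Z(x_l)|$ exceeds $b$. Moreover, $u$ draws from $\zeta$ contain a repetition with probability at most $u^2\|\zeta\|_2^2$. Hence
$$
\delta(\zeta)\le B\big(3ue^{-b^2/3}+u^2\|\zeta\|_2^2\big).
$$
By (S5),
$$
\omega\le6Bue^{-b^2/3}+4Bu^22^{-m/2}+2Bum/N.
$$
For large $C_0$, each of these terms is at most $1/(3\sqrt{np})$. For the first, use $np\le d\le e^\Lambda$. For the second, use $np\le b^5m$ and $m\ge b$. For the third, the bounds $\Psi^2\le KH^3/\epsilon$ and $\Psi\le KH$ give
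$$
m\sqrt{np}\le\max\{b^7m^2\epsilon/H^2,\ 2bm\}\le2b^{-10}KH,
$$
so that $2Bum\sqrt{np}/N\le144/b^3$.

Since $p_0\le2p\le3\sigma\sqrt{np}$, we conclude that $p_0\omega\le3\sigma\le b\sigma/4$.

*The excess.* If $|q|\le B$ and $W\ge0$, then $q(W-p_0)\le B(W-p_0)^++p_0q^-$. Thus (S4) and (S6) give
$$
\frac{b\sigma}2\le\frac{B\mathcal E}T+\frac{b\sigma}4.
$$
Therefore
$$
\mathcal E\ge\frac{T\sigma}{12b}\ge\frac{b\epsilon}{102H}\ge\frac{100\epsilon}H.
$$
Apply Lemma 3 to $X_0$. Since $\log D=(m/2)\log2\ge c\Psi/\Lambda^6$, this proves (b). ∎

**Corollary 5.** The lower bound follows from Theorem 4(b). Theorem 2(a), with $m=\lceil m_\epsilon/2\rceil$ and $D\le d^m$, gives $\log D^\star\le C\Lambda^2H^3/\epsilon^2$. Theorem 2(b) covers the terms $d$ and $KH$. Theorem 2(c) covers the remaining term when $\epsilon\ge H/K$. For smaller $\epsilon$, that term exceeds $KH$. ∎

### S1.6 Proof of Theorem 6

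For the upper bound, apply Theorem 2(a) with $m=\lceil m_\epsilon/2\rceil$, and use $\binom{d+m-1}m\le(2ed/m)^m$. For the lower bound, we use the construction of Section S1.4.

*Parameters.* Fix $\alpha\in(0,1/20]$ with $\alpha\log(64e/\alpha)\le1/20$, and an integer $a_0\ge64e^3/\alpha$. Put
$$
m=\lfloor c_1m_\epsilon\rfloor,\quad n=a_0m,\quad p=1/H,\quad b=4\sqrt{\log K},\quad\gamma=b\sigma.
$$
Then $\gamma\ge4(2a_0c_1)^{-1/2}\epsilon/H^2$. Fix $c_1\le1$ small enough that $\gamma\ge4800\epsilon/H^2$.

Next take the constant $c$ of the theorem sufficiently small. Since $m_\epsilon\ge c^{-2}H\log K$ and $m_\epsilon\le cd$, we obtain
$$
m\ge\frac{c_1m_\epsilon}2\ge200H\log K,\qquad\frac{d_0}{ea_0^2m}\ge\sqrt{d/m_\epsilon}\ge e.
$$
In particular, $np(1-p)\ge b^2$. By (S2), we can choose $X$ with $(d/m_\epsilon)^{m/2}\le|X|\le d^n$. Let $D=|X|^{1/2}$, so that $\log D\ge(c_1/8)m_\epsilon\log(d/m_\epsilon)$.

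Finally, take $C\ge2/\alpha$. For small $c$, the assumption on $K$ makes $K$ larger than any required absolute constant. It also gives
$$
\gamma\ge K^{-\alpha/2},\qquad\log|X|\le n\log d\le K^{1/5}.
$$
We draw $N=K-1$ copies of $A$ and use the same copies for every $t\in[T]$.

*The test function.* Put $\chi_i=(A_i-p)/\sqrt{p(1-p)}\ge-1$ and $\rho=2b/\sqrt n\le1$, so that $n\rho^2=64\log K$. The products $\chi_S=\prod_{i\in S}\chi_i$ are orthonormal, and
$$
L(x)=\prod_{i\in x}(1+\rho\chi_i)=\sum_{S\subseteq x}\rho^{|S|}\chi_S\ge0.
$$
Let $f(x)$ be the sum of the terms with $|S|\le r_0:=\alpha\log K$, and let $g=L-f$. Since $r_0\ge1$, we have $\mathbb Ef(x)=1$ and $\mathbb Ef(x)Z(x)=2b$. Hence $\mathbb E[f(x)(M(x)-p_0)]=\gamma$. Furthermore,
$$
\mathbb Ef(x)^2=\sum_{l\le r_0}\binom nl\rho^{2l}\le(64/\alpha)^{r_0}e^{\alpha n\rho^2/64}=(64e/\alpha)^{r_0}\le K^{1/20}.
$$
For $x\ne x'$,
$$
\mathbb Eg(x)g(x')=\sum_{l>r_0}\binom{|x\cap x'|}l\rho^{2l}\le e^{-3r_0}\exp(e^3m\rho^2)\le K^{-2\alpha}.
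$$
Also $\mathbb Eg(x)^2\le e^{n\rho^2}=K^{64}$.

Let $G$ be $f$ clipped to $[-B,B]$, where $B=K^{1/10}$. Then $\mathbb E|f-G|\le\mathbb Ef^2/B\le K^{-1/20}$. Take $u=\lceil K^{1/5}\rceil$, and write
$$
\frac1u\sum_lG(x_l)=\zeta L-\zeta g+\Big(\frac1u\sum_lf(x_l)-\zeta f\Big)+\frac1u\sum_l(G-f)(x_l).
$$
The first term is nonnegative. Bounding the second and third terms in $L^2$ and the fourth in $L^1$ gives
$$
\delta(\zeta)\le\big(K^{-2\alpha}+K^{64}\|\zeta\|_2^2\big)^{1/2}+\big(K^{1/20}/u\big)^{1/2}+K^{-1/20}\le3K^{-\alpha}+K^{32}\|\zeta\|_2. \tag{S7}
$$

*Regular points.* Call $x$ regular if
$$
\max_\iota M_\iota(x)\le p_0,\qquad\frac1N\sum_\iota G_\iota(x)\le2,\qquad\frac1N\sum_\iota G_\iota(x)(M_\iota(x)-p_0)\ge\frac\gamma2.
$$
By (S3), the first condition fails with probability at most $2K^{-13/3}$. The first average has mean at most $1+K^{-1/20}$. The second has mean at least $\gamma-K^{-1/20}\ge3\gamma/4$. Both have variance at most $B^2/N\le2K^{-4/5}$. Since $\gamma\ge K^{-1/40}$, Chebyshev's inequality shows that $x$ is regular with probability at least $0.9$.

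*The excess.* Fix a $D$-factorization on $X_0$ and an index $t\in[T]$. By (S5), $\mathbb E\|\zeta_J\|_2\le\sqrt2e^{-m/4}\le K^{-33}$. Combining (S5) and (S7) gives
$$
\omega\le6K^{-\alpha}+2K^{-1}+10K^{-1/2}\le\gamma/4.
$$
Let $w=\max_\iota(W_\iota(J)-p_0)^+$, where $W_\iota$ ranges over the functions $W_{tk}$. Since $0\le p_0+w-W_\iota(J)\le1$,
$$
q_\iota(W_\iota(J)-p_0)\le q_\iota w+q_\iota^-.
$$
Regularity gives $N^{-1}\sum_\iota q_\iota\le2$. Averaging over $\iota$ and using (S4) therefore yields
$$
\gamma/2\le2\,\mathbb Ew+\omega,
$$
so $\mathbb Ew\ge\gamma/8$. Summing over $t$ gives $\mathcal E\ge T\gamma/8\ge100\epsilon/H$. Lemma 3, applied to $X_0$, completes the proof. ∎

### S1.7 Proof of Corollary 7

For (a), by (S1), a deterministic policy that plays go at $s_1$ has robust suboptimality at least $\epsilon$. Any output with smaller robust suboptimality therefore stops, and it earns $v^\circ-2\epsilon$ in every source.

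For (b), suppose first that $D\le D_0$. On the event (5), backward induction gives $\widehat V_1(s_1)\le V_1^{R,\star}(s_1)<v^\circ-\epsilon$.

Suppose next that $D>D_0$. Then $\beta\ge DH\ge H\sqrt{N_{\min}}$. Let $k$ be a source with $N_{\min}$ trajectories, and let $\Phi$ and $\mathbf y$ be its design matrix and target vector at stage $h$. Since $\Sigma_h^k=I+\Phi^\top\Phi$,
$$
\widehat\nu_{h,j}^k\le\|e_j\|_{(\Sigma_h^k)^{-1}}\|\Phi^\top\mathbf y\|_{(\Sigma_h^k)^{-1}}\le\|e_j\|_{(\Sigma_h^k)^{-1}}\|\mathbf y\|_2\le\beta\|e_j\|_{(\Sigma_h^k)^{-1}}.
$$
Every term in (4) is thus nonpositive. Hence $\widehat V_1(s_1)=0<v^\circ-\epsilon$. ∎
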